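# Finite time contact and the optimal radius of delayed stabilization for a fluid–plate system under Navier slip boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a periodic layer of viscous incompressible fluid between a rigid wall and a damped elastic plate, with Navier slip conditions and positive friction on both. We take gravity slightly above the Rayleigh–Taylor threshold of the flat state. We prove that a plate released from rest with a sinusoidal displacement of arbitrarily small amplitude reaches the wall in finite time. The displacement converges in $C^2$, the gap closes quadratically in time, and we compute the coefficient to leading order. We deduce that stabilization of strong solutions with a time delay $t_0>0$ cannot be global. For $t_0\ge1$ its best possible radius is of order exactly $e^{-\lambda t_0}$, where $\lambda$ is the growth rate of the instability. The upper bound holds for every control law, and a nonlinear finite-dimensional boundary feedback attains it at any prescribed decay rate.

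## 1. Introduction

A viscous incompressible fluid fills the gap between a rigid wall and an elastic plate, and it can slip along both. The main theorem of Djebour [2] states that a regular stationary state of this system can be stabilized from the wall, at any exponential rate and with any time delay, if the initial perturbation is smaller than some radius $R$. We ask how large $R$ can be. We begin with the equations.

Let $\omega=(\mathbb R/2\pi\mathbb Z)\times(\mathbb R/L_2\mathbb Z)$ with $0<L_2<2\pi$. For $\eta:\omega\to(-1,\infty)$ of mean zero, set
$$
\Omega(\eta)=\{0<x_3<1+\eta\},\qquad \Gamma(\eta)=\{x_3=1+\eta\},\qquad \Gamma_0=\{x_3=0\}.
$$
In the model of [2] we choose the forces $f^S=g\mathbf e_3$ and $h^S=0$, so that gravity points from the wall to the plate. After subtracting the hydrostatic pressure $g(x_3-1)$, the system reads
$$
\begin{cases}
\partial_tU+(U\cdot\nabla)U-\nabla\cdot\mathbb T(U,P)=0,\quad \nabla\cdot U=0&\text{in }\Omega(\eta),\\
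\partial_{tt}\eta+\alpha\Delta^2\eta-\delta\Delta\partial_t\eta-g\eta=-M\big(\sqrt{1+|\nabla\eta|^2}\;\mathbb T(U,P)n\cdot\mathbf e_3\big)&\text{in }\omega .
\end{cases}\tag{1.1}
$$
Here $\mathbb T(U,P)=2\nu D(U)-PI$, $D(U)$ is the symmetric gradient, $n$ is the outer unit normal, and $M$ removes the mean. The boundary conditions are
$$
\begin{cases}
(U-v)\cdot n=0,\quad [2\nu D(U)n+\beta_1(U-v)]_{\rm tan}=0&\text{on }\Gamma_0,\\
(U-\partial_t\eta\,\mathbf e_3)\cdot n=0,\quad [2\nu D(U)n+\beta_2(U-\partial_t\eta\,\mathbf e_3)]_{\rm tan}=0&\text{on }\Gamma(\eta).
\end{cases}\tag{1.2}
$$
The control $v$, written $\mathbb Mv$ in [2], has zero total flux. Throughout the paper,
$$
\nu,\alpha,\delta,\beta_1,\beta_2>0,\qquad g=\alpha+\varepsilon,\qquad 0<\varepsilon\le\varepsilon_0, \tag{1.3}
$$
where $\varepsilon_0$ is sufficiently small in terms of $\nu,\alpha,\delta,\beta_1,\beta_2,L_2$. The flat state $U=0$, $\eta=0$ then has exactly one unstable eigenvalue $\lambda>0$ (Lemma 5.1).

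As in [2], the velocity is carried to $\Omega(0)$ by the Piola transform. With $h=1+\eta$,
$$
\tilde u(x_1,x_2,\sigma)=\big(hU_1,\;hU_2,\;U_3-\sigma\nabla h\cdot(U_1,U_2)\big)(x_1,x_2,\sigma h).
$$
The state is $z=(\tilde u,\eta,\partial_t\eta)$, and $\|z\|_{\mathbb V}$ is its norm in $H^1\times H^3\times H^1$. The space $\mathbb V$ of initial data consists of the triples $(u,\eta^0,\eta^1)$ of this regularity such that $\eta^0,\eta^1$ have mean zero, $\nabla\cdot u=0$, $u_3=0$ on $\Gamma_0$ and $u_3=\eta^1$ on $\Gamma(0)$.

A solution is *strong* on $[0,T]$ if $1+\eta>0$ on $[0,T]\times\omega$, $\nabla P$ is square integrable, and
$$
\tilde u\in L^2(0,T;H^2)\cap H^1(0,T;L^2),\qquad \eta\in L^2(0,T;H^4)\cap H^2(0,T;L^2).
$$
It is *global* if this holds for all $T$.

Let $R(t_0)$ be the supremum of the numbers $R$ with the following property: for every $z^0\in\mathbb V$ with $1+\eta^0>0$ and $\|z^0\|_{\mathbb V}\le R$, some control vanishing on $(0,t_0)$ yields a global strong solution. We impose no restriction on the size, support or form of the control, and we require no decay. Thus the radius in [2, Theorem 1.1], or in any improvement of it for strong solutions, is at most $R(t_0)$.

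**Theorem 1.1.** *Assume (1.3).*

*(i) $R(t_0)<\infty$ for every $t_0>0$, and $R(t_0)\le Ce^{-\lambda t_0}$ for $t_0\ge1$, with $C$ independent of $t_0$.*

*(ii) Let $\gamma>0$ and let $\mathcal O\subset\Gamma_0$ be open and nonempty. There are $c,C>0$, independent of $t_0$, with the following property. For every $t_0>0$ there is a feedback supported in $\mathcal O$, which vanishes on $(0,t_0)$ and depends at time $t$ only on $z|_{[0,t-t_0]}$, such that $\|z^0\|_{\mathbb V}\le ce^{-\lambda t_0}$ gives a global strong solution with*
$$
\|z(t)\|_{\mathbb V}\le Ce^{\lambda t_0}e^{-\gamma(t-t_0)}\|z^0\|_{\mathbb V}\qquad(t\ge0).
$$
*On each interval $[t_0+j,t_0+j+1]$ the control lies, up to translation in time, in a fixed finite-dimensional space.*

Part (i) follows from our second result, which describes the free motion starting from
$$
U^0=0,\qquad \eta^0=-a_0\cos x_1,\qquad \eta^1=0. \tag{1.4}
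$$

**Theorem 1.2.** *Assume (1.3) and $v=0$. For every $a_0\in(0,1/2]$, the strong solution with data (1.4) has a finite maximal time $T_*$, and the following hold.*

*(i) As $t\to T_*$, $1+\eta(t)$ converges in $C^2(\omega)$ to a function $h_*$ that vanishes exactly on $\{x_1=0\}$. Moreover $\|h_*-(1-\cos x_1)\|_{C^2}=O(\varepsilon)$, uniformly in $a_0$.*

*(ii) Uniformly in $a_0$,*
$$
\lim_{t\to T_*}\frac{\min_\omega(1+\eta(t))}{(T_*-t)^2}=\frac{\varepsilon^2}{8(2\nu+\beta_1+\beta_2)^2}\big(1+O(\varepsilon^{1/16})\big).
$$

*(iii) $|T_*-\lambda^{-1}\log(1/a_0)|\le C_\varepsilon$, with $C_\varepsilon$ independent of $a_0$.*

**Remark 1.3.** Instability alone does not give Theorem 1.1(i). It shows that the solution leaves a neighbourhood of the flat state before $t_0$, and a large control might then bring it back. By Theorem 1.2, the strong solution has ceased to exist when the control starts.

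**Remark 1.4.** The feedback in Theorem 1.1(ii) is nonlinear. We do not know whether a linear law of the form used in [2] reaches the same order. The collapsing solutions are independent of $x_2$, so Theorem 1.2 also holds for the two-dimensional fluid–beam system. We make no claim about large $\varepsilon$, or about weak solutions continued after contact.

Local stabilization of fluid–beam systems without delay is due to Raymond [12] and to Badra and Takahashi [1]. The delayed feedback of [2] builds on [11] and [4], and the Cauchy theory with slip is in [3]. These works do not bound the stabilization radius from above.

Concerning contact, Grandmont and Hillairet [8] proved that it never occurs in finite time for the unforced periodic two-dimensional system with no-slip conditions. Liu [10] obtained a no-contact theorem for an undamped beam. With slip on both surfaces, a rigid sphere does reach a wall, as shown by Gérard-Varet, Hillairet and Wang [7].

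The closest result to Theorem 1.2 is that of Tawri and Ward [13]. They prove finite time contact for weak solutions of a fluid–beam system with slip, in an open channel with prescribed outflow and pressure difference. In our setting no fluid enters or leaves, and the data are smooth and arbitrarily close to an equilibrium. We also obtain the place and the rate of contact and the limiting shape. To our knowledge these are new for an elastic wall.

The proof rests on a balance of forces. When the gap has width $\ell^2$, the drag coefficient is of order $1/\ell$, so the fluid resists with a force of order $|\dot\ell|$. Balancing it with the excess weight gives $\dot\ell\asymp-\varepsilon$. This variational computation of the drag follows the rigid case [6, 7]. The additional difficulty is that the drag concentrates into a Dirac mass and could flatten or dimple the plate. We exclude this with an estimate on the time derivative of the solution. The estimate degenerates at contact, but slowly enough to keep control of the curvature and of the force. Time derivatives that preserve incompressibility are also used in [8].

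Section 2 rewrites the free problem in a fixed space. Section 3 proves estimates whose constants do not depend on the gap. Section 4 establishes the contact. Section 5 computes its time and proves Theorem 1.1.

## 2. Change of variables

We use the following result of [3]. The term $g\eta$ is a bounded linear perturbation and does not affect its proof.

**(P1)** *If $v=0$, every $z^0\in\mathbb V$ with $1+\eta^0>0$ generates a unique maximal strong solution $z\in C([0,T_*);\mathbb V)$.*

Until the end of Section 4, $v=0$ and the data are (1.4). By uniqueness, the solution is independent of $x_2$, has $U_2=0$, and is invariant under the reflection $x_1\mapsto-x_1$. We write $(x,y)=(x_1,x_3)$ with $x\in[-\pi,\pi]$, and we regard $U$ as a planar field. A prime denotes $\partial_x$ and a dot denotes $\partial_t$. Integrals without a domain are taken in $x$.

Let $V$ be the space of functions $\Theta\in H^2((\mathbb R/2\pi\mathbb Z)\times(0,1))$ that are odd in $x$ and satisfy $\Theta(\cdot,0)=0$ and $q_\Theta:=\Theta(\cdot,1)\in H^2$. Let $V_0=\{\Theta\in V:q_\Theta=0\}$. To $\Theta$ we associate
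$$
\theta(x,y)=\Theta(x,y/h),\qquad u_\Theta=(\partial_y\theta,-\partial_x\theta),\qquad \xi_\Theta=-q_\Theta'.
$$
We write $u,q,\xi$ for the objects attached to $\Theta$, and $\hat u,\hat q,\hat\xi$ for those attached to $\hat\Theta$. The field $u$ is divergence free, with $u_2=0$ at $y=0$ and $u_2-h'u_1=\xi$ at $y=h$. The solution has the form $U=u_\Psi$, $\dot h=\xi_\Psi$, with $\Psi\in C([0,T_*);V)$. We put $Q=q_\Psi$.

Let $b=\dot h/h$, and let $D_t=\partial_t+by\partial_y$ be the time derivative at fixed $y/h$. If $\Theta$ does not depend on time, then
$$
D_tu=(-b,\,yb')\,u_1,\qquad D_t\nabla u=\nabla D_tu-\partial_yu\otimes\nabla(by). \tag{2.1}
$$
Hence $\partial_tU+(U\cdot\nabla)U=u_{\dot\Psi}+\mathcal N(\Psi,\Psi)$, where
$$
\mathcal N(\Theta,\hat\Theta)=(u\cdot\nabla)\hat u-\frac yh\,\xi\,\partial_y\hat u+\Big(-\frac\xi h,\ \frac yh\Big(\xi'-\frac{h'}h\xi\Big)\Big)\hat u_1 . \tag{2.2}
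$$
With $\Omega_h=\{0<y<h\}$, define
$$
\begin{aligned}
\mathsf m(\Theta,\hat\Theta)&=\int_{\Omega_h}u\cdot\hat u+\int\xi\hat\xi,\qquad
\mathsf n(\Theta_1,\Theta_2,\hat\Theta)=\int_{\Omega_h}\mathcal N(\Theta_1,\Theta_2)\cdot\hat u,\\
\mathsf d(\Theta,\hat\Theta)&=2\nu\int_{\Omega_h}D(u):D(\hat u)+\beta_1\int u_1\hat u_1|_{y=0}+\beta_2\int(1+h'^2)^{3/2}u_1\hat u_1|_{y=h}+\delta\int\xi'\hat\xi',\\
\mathsf k(f,\xi)&=\alpha\int(f''\xi''-f\xi).
\end{aligned}
$$
The last form is extended to $H^3\times H^1$ by integration by parts. The forms $\mathsf m,\mathsf n,\mathsf d$ depend on time through $h$. Their derivatives at fixed arguments are denoted by $\dot{\mathsf m},\dot{\mathsf n},\dot{\mathsf d}$.

Multiplying the two equations in (1.1) by $u_\Theta$ and $\xi_\Theta$ gives, for almost every $t$,
$$
\mathsf m(\dot\Psi,\Theta)+\mathsf n(\Psi,\Psi,\Theta)+\mathsf d(\Psi,\Theta)+\mathsf k(\eta,\xi_\Theta)=\varepsilon\int\eta\,\xi_\Theta\qquad(\Theta\in V). \tag{2.3}
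$$
The transport theorem gives $\mathsf n(\Psi,\Psi,\Psi)=\frac12\dot{\mathsf m}(\Psi,\Psi)$. With $|\Theta|^2=\mathsf m(\Theta,\Theta)$, it follows that
$$
\frac12\frac d{dt}\big(|\Psi|^2+\mathsf k(\eta,\eta)\big)+\mathsf d(\Psi,\Psi)=\varepsilon\int\eta\dot\eta . \tag{2.4}
$$

We decompose the height as
$$
h=1-a\cos x+r,\qquad a=1-\ell^2,\qquad \ell=h(t,0)^{1/2}.
$$
The function $r$ is even, has mean zero and vanishes at $x=0$. Accordingly,
$$
Q=\dot a\sin x+Q_r,\qquad Q_r=-\int_0^x\dot r,\qquad \dot a=-2\ell\dot\ell .
$$
Since $\mathsf k(\cos,\cdot)=0$, we may replace $\eta$ by $r$ in $\mathsf k$. For $f=\sum_{j\ge1}f_j\cos jx$ we have $\mathsf k(f,f)=\pi\alpha\sum_{j\ge2}(j^4-1)f_j^2$. If $f(0)=0$, then $f_1=-\sum_{j\ge2}f_j$, so $\mathsf k(f,f)$ is equivalent to $\|f\|_{H^2}^2$. This applies to $r$ and $\dot r$.

We call a time *admissible* if $0<a<1$ and $\|r''\|_{L^\infty}\le1/20$. In Sections 2–4, the constants $c,C$ and those in $\lesssim$, $\asymp$, $O(\cdot)$ depend only on $\nu,\alpha,\delta,\beta_1,\beta_2$. At an admissible time, $1-a\cos x\ge\ell^2/2+x^2/(2\pi^2)$ and $|r|\le x^2/40$. Therefore
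$$
h\asymp\ell^2+x^2,\qquad |h'|\lesssim\sqrt h,\qquad |h''|\lesssim1,\qquad |\Psi|\lesssim1. \tag{2.5}
$$
The last bound follows from (2.4), which gives $|\Psi|^2\le\varepsilon\|\eta\|_{L^2}^2$.

## 3. Estimates independent of the gap

In this section we work on an interval $[0,T)$ of admissible times. Let $\|\cdot\|_y$ be the norm of $L^2(0,h(x))$ at fixed $x$. We introduce the functions of $x$
$$
e_\Theta=\|\nabla u\|_y+h^{-1/2}\|u\|_y+|q''|,\qquad [q]=\frac{|q|}h+\frac{|q'|}{\sqrt h}+|q''|,
$$
and the numbers
$$
\|\Theta\|=\|e_\Theta\|_{L^2},\qquad S_\Theta=\sup_x\big(\|u\|_y+|\xi|\big).
$$

**Lemma 3.1.** *For $\Theta,\hat\Theta\in V$,*
$$
\sup_y|u|+[q]\lesssim e_\Theta,\qquad \|u\|_y+|\xi|\lesssim\sqrt h\,e_\Theta, \tag{3.1}
$$
$$
|\mathsf d(\Theta,\hat\Theta)|\lesssim\int e_\Theta e_{\hat\Theta},\qquad \mathsf d(\Theta,\Theta)\asymp\|\Theta\|^2,\qquad S_\Theta^2\lesssim|\Theta|\,\|\Theta\|\lesssim\|\Theta\|^2. \tag{3.2}
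$$

*Proof.* On each vertical segment,
$$
\sup_y|u|^2\le h^{-1}\|u\|_y^2+2\|u\|_y\|\nabla u\|_y. \tag{3.3}
$$
Also $|q|\le\sqrt h\,\|u\|_y$, $|u_2|\le\sqrt h\,\|\nabla u\|_y$, and $\xi=(u_2-h'u_1)|_{y=h}$. With (2.5), this proves (3.1) and the upper bound for $\mathsf d$.

Let $f=u_1|_{y=h}$. We have $2|D(u)|^2=|\nabla u|^2-2\det\nabla u$. Stokes' formula, first for smooth $\Theta$ and then by density, gives
$$
2\int_{\Omega_h}|D(u)|^2=\int_{\Omega_h}|\nabla u|^2+\int(2f\xi'+h''f^2).
$$
The last integral is $O(\mathsf d(\Theta,\Theta))$ because $\beta_2,\delta>0$. Moreover $h^{-1}\|u\|_y^2\lesssim u_1(x,0)^2+h\|\nabla u\|_y^2$. This proves the coercivity.

Finally, (3.3) and $|h'|\lesssim\sqrt h$ give $\big|\frac d{dx}\|u\|_y^2\big|\lesssim\|u\|_ye_\Theta$, and $|(\xi^2)'|\le2|\xi|e_\Theta$. Integration in $x$ bounds $S_\Theta$. ∎

For an odd function $q\in H^2$, define $Lq\in V$ by $Lq(x,\sigma)=\sigma q(x)$. Its velocity is the plug flow $(w,-yw')$ with $w=q/h$. The next lemma shows that, where the gap is thin, plug flows are almost orthogonal to flows with zero flux.

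**Lemma 3.2.** *For odd $q\in H^2$ and $X\in V_0$,*
$$
e_{Lq}\lesssim[q],\qquad |\mathsf d(Lq,X)|\lesssim\int\sqrt h\,[q]\,e_X, \tag{3.4}
$$
$$
\sup_y|u_X|\lesssim\sqrt h\,e_X,\qquad e_{X/h}\lesssim e_X/h,\qquad \|h^{-1/2}e_X\|_{L^2}^2\lesssim|\mathsf d(X,X/h)|+\|X\|^2 . \tag{3.5}
$$
*If $q'(0)=0$, then $\|Lq\|\lesssim\|q''\|_{L^2}$.*

*Proof.* By (2.5), $|w|+\sqrt h\,|w'|+h|w''|\lesssim[q]$, so $e_{Lq}\lesssim[q]$. Since $h\gtrsim x^2$, Hardy's inequality gives the last assertion.

Let $\chi(x,y)=X(x,y/h)$. Each of $\chi,\chi_x,\chi_y$ vanishes somewhere on almost every vertical segment. Hence $e_X\asymp\|\nabla^2\chi\|_y$ and
$$
\sup_y|\nabla\chi|\lesssim\sqrt h\,e_X,\qquad \|\nabla\chi\|_y\lesssim he_X,\qquad \|\chi\|_y\lesssim h^2e_X. \tag{3.6}
$$
The viscous part of $\mathsf d(Lq,X)$ equals
$$
\nu\int_{\Omega_h}\big(4w'\chi_{xy}-yw''(\chi_{yy}-\chi_{xx})\big).
$$
Since $\chi(x,h)=0$, we have $\int_0^h\chi_{xy}\,dy=-h'\chi_y(x,h)=O(he_X)$. Including the friction terms, we obtain
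$$
|\mathsf d(Lq,X)|\lesssim\int\big(h|w'|+h^{3/2}|w''|+\sqrt h\,|w|\big)e_X,
$$
which proves (3.4).

For $s\in\{1/2,1\}$, (2.5) and (3.6) give
$$
\|\nabla^2(h^{-s}\chi)-h^{-s}\nabla^2\chi\|_y\lesssim h^{1/2-s}e_X .
$$
Thus $e_{X/h}\lesssim e_X/h$ and $\|h^{-1/2}e_X\|_{L^2}\lesssim\|X/\sqrt h\|+\|X\|$. The friction terms commute with multiplication by $h^{-s}$, so
$$
\mathsf d(X/\sqrt h,X/\sqrt h)=\mathsf d(X,X/h)+O\big(\|X\|\,\|h^{-1/2}e_X\|_{L^2}\big).
$$
Coercivity and Young's inequality complete the proof. ∎

We turn to the nonlinear terms. Set
$$
\Lambda=[Q]/\sqrt h,\qquad G_\Theta=\|\Lambda e_\Theta\|_{L^2}+\|\dot h''\|_{L^2}\|\Theta\|.
$$

**Lemma 3.3.** *We have*
$$
|\mathsf n(\Theta_1,\Theta_2,\hat\Theta)|\lesssim\|\Theta_1\|\,\|\Theta_2\|\,S_{\hat\Theta},\qquad
|\mathsf n(\Theta,\Theta,\hat\Theta)|\lesssim\int\big(\|u\|_y+|\xi|\big)e_\Theta\sup_y|\hat u|, \tag{3.7}
$$
$$
|\dot{\mathsf m}(\Theta,\hat\Theta)|\lesssim\int\Lambda\|u\|_y\|\hat u\|_y,\qquad
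|\dot{\mathsf d}(\Theta,\hat\Theta)|\lesssim G_\Theta\|\hat\Theta\|,\qquad
|\dot{\mathsf n}(\Theta,\Theta,\hat\Theta)|\lesssim\|\Theta\|\,G_\Theta\|\hat\Theta\|. \tag{3.8}
$$

*Proof.* From (2.2),
$$
|\mathcal N(\Theta,\hat\Theta)|\lesssim(|u|+|\xi|)|\nabla\hat u|+(|\xi|/h+|\xi'|)|\hat u|.
$$
By (3.1), this implies $\|\mathcal N(\Theta,\hat\Theta)\|_y\lesssim e_\Theta e_{\hat\Theta}$. By the Cauchy–Schwarz inequality in $y$, it also implies $\int_0^h|\mathcal N(\Theta,\Theta)|\,dy\lesssim(\|u\|_y+|\xi|)e_\Theta$. These two bounds give (3.7).

Next, $|b|+\sqrt h\,|b'|+|\dot h'|\lesssim\Lambda$ and $h|b''|\lesssim\Lambda+|\dot h''|$. By (2.1),
$$
|D_tu|\lesssim\Lambda|u|,\qquad \|D_t\nabla u\|_y\lesssim\Lambda e_\Theta+|\dot h''|S_\Theta .
$$
Since $\frac d{dt}\int_{\Omega_h}f=\int_{\Omega_h}(D_tf+bf)$, we obtain the bound for $\dot{\mathsf m}$, and also
$$
|\dot{\mathsf d}(\Theta,\hat\Theta)|\lesssim\int\Big(\Lambda e_\Theta e_{\hat\Theta}+|\dot h''|\big(S_\Theta e_{\hat\Theta}+e_\Theta S_{\hat\Theta}\big)\Big)\lesssim G_\Theta\|\hat\Theta\|.
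$$
In (2.2) we have $D_t(y/h)=0$, $D_t(1/h)=-b/h$ and $D_t(h'/h)=b'$. Hence
$$
\int_0^h\big(|D_t\mathcal N(\Theta,\Theta)|+\Lambda|\mathcal N(\Theta,\Theta)|\big)\,dy\lesssim S_\Theta\big(\Lambda e_\Theta+|\dot h''|S_\Theta\big).
$$
We multiply by $\sup_y|\hat u|\lesssim e_{\hat\Theta}$ and integrate in $x$ to bound $\dot{\mathsf n}$. ∎

We can now differentiate (2.3) in time. Define
$$
Z^2=|\dot\Psi|^2+\mathsf k(\dot r,\dot r),\qquad I=\mathsf m(\dot\Psi,LQ_r),
$$
$$
\mathcal R(\Theta)=\varepsilon\int\dot h\,\xi_\Theta-\dot{\mathsf d}(\Psi,\Theta)-\dot{\mathsf n}(\Psi,\Psi,\Theta)-\mathsf n(\dot\Psi,\Psi,\Theta)-\mathsf n(\Psi,\dot\Psi,\Theta).
$$

**Lemma 3.4.** *We have $\dot\Psi\in L^2_{\rm loc}([0,T);V)$. The functions $Z^2$ and $I$ have locally absolutely continuous representatives on $[0,T)$. They satisfy $Z(0)\le\sqrt\pi\,\varepsilon a_0$ and*
$$
\frac d{dt}Z^2=-2\mathsf d(\dot\Psi,\dot\Psi)-\dot{\mathsf m}(\dot\Psi,\dot\Psi)+2\mathcal R(\dot\Psi), \tag{3.9}
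$$
$$
\dot I=\mathsf m(\dot\Psi,L\dot Q_r)-\mathsf d(\dot\Psi,LQ_r)-\mathsf k(\dot r,\dot r)+\mathcal R(LQ_r). \tag{3.10}
$$

*Proof.* Fix $T'<T$. In this proof only, constants may depend on the solution and on $T'$. For a function or a form $f$, put $f^s=(f(\cdot+s)-f)/s$, and let $\Psi_+=\Psi(\cdot+s)$. Taking the difference quotient of (2.3) and testing with $\Psi^s$ gives
$$
\begin{aligned}
\frac12\frac d{dt}&\big(|\Psi^s|^2+\mathsf k(r^s,r^s)\big)+\mathsf d(\Psi^s,\Psi^s)
=\tfrac12\dot{\mathsf m}(\Psi^s,\Psi^s)-\mathsf m^s(\dot\Psi_+,\Psi^s)-\mathsf d^s(\Psi_+,\Psi^s)\\
&-\mathsf n^s(\Psi_+,\Psi_+,\Psi^s)-\mathsf n(\Psi^s,\Psi_+,\Psi^s)-\mathsf n(\Psi,\Psi^s,\Psi^s)+\varepsilon\int\eta^s\dot\eta^s .
\end{aligned}\tag{3.11}
$$
A strong solution has $\Psi\in C(V)$, $|\dot\Psi|\in L^2$ and $\dot h\in C(H^1)\cap L^2(H^2)$. By (3.8), $|\dot{\mathsf m}(\Theta,\hat\Theta)|\le C|\Theta|S_{\hat\Theta}$, and the bounds for $\dot{\mathsf d}$ and $\dot{\mathsf n}$ are square integrable in time. The right side of (3.11) is therefore at most
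$$
\phi_s\|\Psi^s\|+C|\Psi^s|^{1/2}\|\Psi^s\|^{3/2},
$$
with $\phi_s$ bounded in $L^2(0,T')$.

The energy in (2.4) vanishes at $t=0$, so its square root at time $s$ is at most $\varepsilon\int_0^s\|\eta\|_{L^2}\,dt$. Consequently
$$
\limsup_{s\to0}\big(|\Psi^s|^2+\mathsf k(r^s,r^s)\big)(0)\le\pi\varepsilon^2a_0^2 .
$$
By Gronwall's lemma, $\Psi^s$ is bounded in $L^2(0,T';V)$. Since $T'$ is arbitrary, $\dot\Psi\in L^2_{\rm loc}(V)$ and $\Psi^s\to\dot\Psi$ strongly in this space. Also $r^s\to\dot r$ in $L^2_{\rm loc}(H^2)$. The dissipation and the right side of (3.11) thus converge in $L^1(0,T')$, and the energy in (3.11) converges to $Z^2$ in $W^{1,1}(0,T')$. This proves (3.9) and the bound on $Z(0)$.

Finally, $\ddot r=\ddot h-\ddot h(t,0)\cos x$, so Lemma 3.2 gives
$$
\|LQ_r\|^2\lesssim\mathsf k(\dot r,\dot r),\qquad \|L\dot Q_r\|\lesssim\|\dot\Psi\|, \tag{3.12}
$$
with constants independent of the solution. We express $I$ by (2.3) with $\Theta=LQ_r$ and differentiate. This is allowed because $\Psi,LQ_r\in H^1_{\rm loc}(V)$ and $r\in L^2_{\rm loc}(H^4)\cap H^2_{\rm loc}(L^2)$. Using (2.3) again, with $\Theta=L\dot Q_r$, gives (3.10). ∎

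We next define the drag. Let $\Phi=L\sin+X_0$, where $X_0\in V_0$ is chosen so that $\mathsf d(\Phi,\cdot)=0$ on $V_0$. Set
$$
\mu=\mathsf d(\Phi,\Phi),\qquad F=\mu\dot a,\qquad W=|F|+Z,\qquad J=1+W .
$$
These functions are continuous in time. Since $[\sin]\lesssim h^{-1/2}$, (3.4) gives $\|X_0\|\lesssim1$. With Lemma 3.1, we deduce
$$
|\Phi|+S_\Phi\lesssim1,\qquad \mu=\mathsf d(L\sin,L\sin)+O(1). \tag{3.13}
$$
Moreover $\int h^{-1}\cos^2x\lesssim\mu\lesssim\int h^{-1}$. Therefore
$$
\ell\mu\asymp1,\qquad F=-2\ell\mu\,\dot\ell . \tag{3.14}
$$
Because $\dot r(0)=\dot r'(0)=0$ and $\|\dot r''\|_{L^2}\lesssim Z$, we also have
$$
[Q_r]\lesssim Z|x|^{1/2},\qquad [Q]\lesssim|F|\ell h^{-1/2}+Z|x|^{1/2}\lesssim W,\qquad \|\dot h\|_{H^2}\lesssim W. \tag{3.15}
$$
In particular, (3.8) yields
$$
|\dot{\mathsf m}(\Theta,\hat\Theta)|\lesssim W|\Theta|\,\|\hat\Theta\|. \tag{3.16}
$$

Fix a smooth odd function $\zeta$ supported in $[-1,1]$ with $\zeta(x)=x$ for $|x|\le1/2$, and put $q_\rho(x)=\rho\,\zeta(x/\rho)$. The next proposition compares $F$ with the excess weight and with the bending force at scale $\rho$.

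**Proposition 3.5.** *For almost every $t\in[0,T)$ and every $\rho\in[\ell,1]$,*
$$
\|\Psi\|\lesssim W,\qquad G_\Psi\lesssim F^2\ell^{-1/2}+JW^2, \tag{3.17}
$$
$$
\|r\|_{H^3}\lesssim JW+\varepsilon a, \tag{3.18}
$$
$$
|F-\pi\varepsilon a|\lesssim Z+W^2+\varepsilon\|r\|_{L^2}, \tag{3.19}
$$
$$
|F-\mathsf k(r,q_\rho')|\lesssim|F|\,\ell/\rho+\sqrt\rho\,J^3W+\varepsilon\rho . \tag{3.20}
$$
*By continuity, (3.18)–(3.20) hold for every $t$.*

*Proof.* **Proof of (3.17).** Write $\Psi=LQ+X$ with $X\in V_0$. By (3.1) and (3.4), $\|X\|\lesssim\|\Psi\|$. Testing (2.3) with $X$ gives
$$
\mathsf d(\Psi,\Psi)=\mathsf d(\Psi,LQ)-\mathsf m(\dot\Psi,X)-\tfrac12\dot{\mathsf m}(\Psi,\Psi)+\mathsf n(\Psi,\Psi,LQ).
$$
By (3.15), (3.16) and the second bound in (3.7), the right side is $O(W(1+|\Psi|)\|\Psi\|)$. Since $|\Psi|\lesssim1$, we get $\|\Psi\|\lesssim W$.

Let $B=\|h^{-1/2}e_X\|_{L^2}$. Testing (2.3) with $X/h$ gives
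$$
\mathsf d(X,X/h)=-\mathsf d(LQ,X/h)-\mathsf m(\dot\Psi,X/h)-\mathsf n(\Psi,\Psi,X/h).
$$
By (3.4), (3.5) and (3.7), these three terms are $O(WB)$, $O(Z\|X\|)$ and $O(S_\Psi\|\Psi\|B)$. The last bound in (3.5) then yields $B\lesssim JW$. Now $e_\Psi\lesssim[Q]+e_X$ and $\|h^{-3/2}\|_{L^2}\lesssim\ell^{-5/2}$. Hence (3.15) gives
$$
\|\Lambda e_\Psi\|_{L^2}\lesssim\big\|h^{-1/2}[Q]^2\big\|_{L^2}+WB\lesssim F^2\ell^{-1/2}+JW^2 .
$$
The remaining term of $G_\Psi$ is $O(W^2)$.

**Proof of (3.18).** Let $\xi\in H^1$ be even with mean zero, and let $q$ be odd with $-q'=\xi-\xi(0)\cos x$. Then $\|Lq\|\lesssim\|\xi'\|_{L^2}$ by Lemma 3.2. Testing (2.3) with $Lq$ gives
$$
|\mathsf k(r,\xi)|\lesssim\big(JW+\varepsilon a+\varepsilon\|r\|_{L^2}\big)\|\xi'\|_{L^2}.
$$
This bounds the $H^3$ norm of the modes $j\ge2$ of $r$, and $r(0)=0$ controls the first mode. The term $\varepsilon\|r\|_{L^2}$ is absorbed.

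**Proof of (3.19).** We test with $\Phi$, for which $\xi_\Phi=-\cos x$. The term $\mathsf k$ vanishes, and the right side of (2.3) is $\pi\varepsilon a+O(\varepsilon\|r\|_{L^2})$. Since $\Psi-\dot a\Phi-LQ_r\in V_0$,
$$
|\mathsf d(\Psi,\Phi)-F|=|\mathsf d(LQ_r,\Phi)|\lesssim Z\int|x|^{1/2}\big(h^{-1/2}+e_{X_0}\big)\lesssim Z .
$$
By (3.7) and (3.13), the terms $\mathsf m$ and $\mathsf n$ are $O(Z)$ and $O(W^2)$.

**Proof of (3.20).** We test with $Lq_\rho$. Since $\rho\ge\ell$, we have $[q_\rho]\lesssim h^{-1/2}\mathbf 1_{|x|\le\rho}$. Also $[\sin-q_\rho]\lesssim|x|$ for $|x|\le\rho/2$, and $[\sin-q_\rho]\lesssim1/|x|$ elsewhere. With (3.13), this gives
$$
\dot a\,\mathsf d(L\sin,Lq_\rho)=\dot a\big(\mu+O(1/\rho)\big)=F+O(|F|\ell/\rho).
$$
The other terms satisfy
$$
|\mathsf d(LQ_r,Lq_\rho)|+|\mathsf m(\dot\Psi,Lq_\rho)|\lesssim\sqrt\rho\,Z,\qquad
|\mathsf d(X,Lq_\rho)|\lesssim\int_{|x|\le\rho}e_X\lesssim\sqrt\rho\,W,
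$$
$$
|\mathsf n(\Psi,\Psi,Lq_\rho)|\lesssim\int_{|x|\le\rho}e_\Psi^2\lesssim\rho W^2+\rho^2B^2\lesssim\sqrt\rho\,J^3W .
$$
The right side of (2.3) is $O(\varepsilon\rho)$. ∎

**Proposition 3.6.** *There is a locally absolutely continuous function $\mathcal E\asymp Z^2$ on $[0,T)$ such that*
$$
\dot{\mathcal E}+c\,\mathcal E\le C\big(\varepsilon^2W^2+J^2F^4/\ell+J^4W^4\big). \tag{3.21}
$$

*Proof.* Let $Y^2=\|\dot\Psi\|^2+\mathsf k(\dot r,\dot r)$, so that $Z\lesssim Y$. For $\Theta=\dot\Psi$ and for $\Theta=LQ_r$, (3.2) and (3.12) give $\|\Theta\|\lesssim Y$ and $S_\Theta\lesssim(ZY)^{1/2}$. In both cases, Lemma 3.3 yields
$$
|\mathcal R(\Theta)|\lesssim(\varepsilon W+JG_\Psi)Y+W^{3/2}Y^{3/2}.
$$
By (3.16), $|\dot{\mathsf m}(\dot\Psi,\dot\Psi)|\lesssim W^2Y$. By (3.12), $|I|\lesssim Z^2$, and the first three terms on the right of (3.10) add up to at most $C\|\dot\Psi\|^2-\frac12\mathsf k(\dot r,\dot r)$.

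Take $\mathcal E=Z^2+c_0I$ with a small constant $c_0>0$. Then $\mathcal E\asymp Z^2$ and
$$
\dot{\mathcal E}+cY^2\le C\big(\varepsilon W+JG_\Psi+W^2\big)Y+CW^{3/2}Y^{3/2}.
$$
Young's inequality and (3.17) give (3.21). ∎

## 4. Finite time contact

We first show that the solution continues as long as the gap is open and $W$ is bounded.

**Lemma 4.1.** *If all times in $[0,T_*)$ are admissible, and $W$ and $1/\ell$ are bounded there, then $T_*=\infty$.*

*Proof.* Here constants may depend on the assumed bounds. By Section 3, $h$ is bounded in $H^3$ and bounded below, $\dot h$ is bounded in $H^2$, $U$ is bounded in $H^1$, and $\ddot h$ and $u_{\dot\Psi}$ are bounded in $L^2$. Thus $f=\partial_tU+(U\cdot\nabla)U$ satisfies
$$
\|f\|_{L^2}\le C(1+\|U\|_{L^\infty})\le C\big(1+\|U\|_{H^2}^{1/2}\big).
$$
Let $\psi(x,y)=\Psi(x,y/h)$ and $\varpi=\Delta\psi$. Then $\nu\Delta\varpi=\partial_yf_1-\partial_xf_2$. By the Navier conditions, the trace of $\varpi$ is a linear combination of $U$, $\dot h$ and $\dot h'$, with coefficients bounded in $H^1$. This trace is therefore bounded in $H^{1/2}$.

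The Dirichlet estimates for the Laplacian give $\|\varpi\|_{H^1}\le C(1+\|f\|_{L^2})$ and $\|\psi\|_{H^3}\le C(\|\varpi\|_{H^1}+\|Q\|_{H^3})$. Hence $U$ is bounded in $H^2$. The equations then bound $\nabla P$ in $L^2$ and $\eta$ in $H^4$. If $T_*$ were finite, the solution would be strong on $[0,T_*]$, and (P1) would extend it. ∎

### 4.1. Proof of Theorem 1.2(i) and (ii)

We use two continuity arguments. In both, the admissibility conditions are recovered with strict inequalities. They therefore persist a little longer, and $Z$ is continuous across the endpoint.

**Step 1: the gap decreases to $\varepsilon^3$.** Let $K>\sqrt\pi$ be a constant to be chosen. Let $t_1$ be the supremum of the times $T<T_*$ such that $[0,T]$ is admissible and, on this interval,
$$
\ell\ge\varepsilon^{3/2},\qquad W\le K\varepsilon a .
$$
Since $F(0)=0$, Lemma 3.4 shows that $t_1>0$. On $[0,t_1)$, (3.14) gives $|\dot a|\le C_K\varepsilon a$, and the right side of (3.21) is at most $C_K\varepsilon^{1/2}(\varepsilon a)^2$. For $\varepsilon$ small in terms of $K$, it follows that
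$$
\frac d{dt}\frac{\mathcal E}{(\varepsilon a)^2}+\frac c2\,\frac{\mathcal E}{(\varepsilon a)^2}\le C_K\varepsilon^{1/2}.
$$
With the bound on $Z(0)$, (3.18) and (3.19), we obtain
$$
Z+|F-\pi\varepsilon a|\le\big(C_1e^{-ct}+C_K\varepsilon^{1/4}\big)\varepsilon a,\qquad \|r\|_{H^3}\le C_K\varepsilon a, \tag{4.1}
$$
where $c$ and $C_1$ do not depend on $K$.

Fix $K=2(\pi+C_1+1)$ and then take $\varepsilon_0$ small. We get $W\le K\varepsilon a/2$ and $\|r''\|_{L^\infty}\le1/40$. Also, $a$ cannot vanish in finite time. By Lemma 4.1, either $t_1=\infty$, or $t_1<T_*$ and $\ell(t_1)=\varepsilon^{3/2}$.

By (4.1), there is $T_1$, independent of $\varepsilon$ and $a_0$, such that $F\ge\varepsilon a$ on $[T_1,t_1)$. On this interval $\dot a=F/\mu\gtrsim\varepsilon^{5/2}a$. Since $a<1$, the time $t_1$ is finite, and
$$
t_1-t\le C\varepsilon^{-5/2}\log(1/a(t))\qquad(T_1\le t\le t_1). \tag{4.2}
$$
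On the other hand, $a$ grows from at most $1/2$ to $1-\varepsilon^3$ with $\dot a\lesssim\varepsilon$, so $t_1\gtrsim1/\varepsilon$. Therefore (4.1) gives
$$
Z(t_1)+|F(t_1)-\pi\varepsilon|\lesssim\varepsilon^{5/4},\qquad \|r(t_1)\|_{H^3}\lesssim\varepsilon . \tag{4.3}
$$

**Step 2: the gap closes.** Put $\tau=\ell/\varepsilon$, so that $\tau(t_1)=\sqrt\varepsilon$. Let $t_2$ be the supremum of the times $T<T_*$ such that $[t_1,T]$ is admissible and, on this interval,
$$
2\varepsilon\le F\le4\varepsilon,\qquad Z\le\varepsilon\tau^{-1/32}. \tag{4.4}
$$
By (4.3), $t_2>t_1$. On $[t_1,t_2)$, (3.14) and (3.18) give
$$
-\dot\tau\asymp1,\qquad W\lesssim\varepsilon\tau^{-1/32},\qquad J\lesssim\tau^{-1/32},\qquad \|r\|_{H^3}\lesssim\varepsilon\tau^{-1/16}. \tag{4.5}
$$
Then (3.21) gives $\dot{\mathcal E}\le C\varepsilon^3\tau^{-1-1/16}$. Integrating, we find
$$
Z^2\lesssim\varepsilon^{5/2}+\varepsilon^3\tau^{-1/16}.
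$$
For small $\varepsilon$, this strictly improves the bound on $Z$ in (4.4).

This estimate allows $Z$ to be unbounded, so (3.19) no longer controls $F$. We use (3.20) instead. Let $t_1\le s<t<t_2$ with $\tau(t)\ge\tau(s)/2$, and write $\tau_s=\tau(s)$. Then $t-s\lesssim\tau_s$, so
$$
\|r(t)-r(s)\|_{H^2}\lesssim\int_s^tZ\lesssim\varepsilon\tau_s^{31/32}. \tag{4.6}
$$
We apply (3.20) at both times with $\rho=\tau_s^{1/2}$, which lies in $[\ell(s),1]$. By (4.5), both errors are $O(\varepsilon\tau_s^{1/8})$. Since $\|q_\rho'\|_{H^2}\lesssim\rho^{-3/2}$,
$$
|F(t)-F(s)|\lesssim\varepsilon\tau_s^{1/8}+\varepsilon\tau_s^{31/32-3/4}\lesssim\varepsilon\tau_s^{1/8}.
$$
Interpolating between (4.6) and the $H^3$ bound in (4.5) gives
$$
\|r(t)-r(s)\|_{C^2}\lesssim\varepsilon\,\tau_s^{31/64}\tau_s^{-1/32}\le\varepsilon\tau_s^{1/8}.
$$
We now sum over the successive intervals on which $\tau$ is halved. For all $t_1\le s<t<t_2$,
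$$
|F(t)-F(s)|+\|r(t)-r(s)\|_{C^2}\lesssim\varepsilon\,\tau(s)^{1/8}\le\varepsilon^{17/16}. \tag{4.7}
$$
With (4.3), this strictly improves the bounds on $F$ and $r''$. Hence $t_2=T_*$. Since $-\dot\tau\asymp1$ and $\tau>0$,
$$
T_*\le t_1+C\sqrt\varepsilon . \tag{4.8}
$$
The function $\ell$ is decreasing on $[t_1,T_*)$. If its limit were positive, $W$ would be bounded, contradicting Lemma 4.1. Thus $\ell\to0$.

By (4.7), $r$ converges in $C^2$ to a function $r_*=O(\varepsilon)$, and $F$ converges to $F_*=\pi\varepsilon(1+O(\varepsilon^{1/16}))$. By (2.5), $h_*=1-\cos x+r_*$ satisfies $h_*\asymp x^2$. This proves (i).

**Step 3: the rate.** Let $\kappa=h_*''(0)=1+O(\varepsilon)$ and $w=\sin x/h$. We have $\int h^3w''^2\lesssim1$, so (3.13) gives
$$
\mu=\int\Big(4\nu hw'^2+\big(\beta_1+\beta_2(1+h'^2)^{3/2}\big)w^2\Big)+O(1).
$$
Substitute $x=\ell\sqrt{2/\kappa}\,s$. By the convergence in $C^2$, as $t\to T_*$,
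$$
\frac h{\ell^2}\to1+s^2,\qquad \ell w\to\sqrt{\frac2\kappa}\,\frac s{1+s^2},\qquad \ell^2w'\to\frac{1-s^2}{(1+s^2)^2},\qquad h'\to0 .
$$
The integrand is $O(1/h)$, so dominated convergence applies. Using
$$
\int_{\mathbb R}\frac{(1-s^2)^2}{(1+s^2)^3}\,ds=\int_{\mathbb R}\frac{s^2}{(1+s^2)^2}\,ds=\frac\pi2,
$$
we find $\ell\mu\to\pi\sqrt{2/\kappa}\,\big(2\nu+(\beta_1+\beta_2)/\kappa\big)$. Then (3.14) gives
$$
-\dot\ell\longrightarrow\frac{\varepsilon\,(1+O(\varepsilon^{1/16}))}{2\sqrt2\,(2\nu+\beta_1+\beta_2)}.
$$
For $t\ge t_1$ we have $a(1-\cos x)+r\ge0$, so $\min h=\ell^2$. This proves (ii). ∎

## 5. Feedback stabilization and the optimal radius

We return to three dimensions. From now on $\varepsilon$ is fixed and constants may depend on it.

Let $\mathcal U$ be the space of controls in $C_c^\infty((0,1)\times\mathcal O)^3$ with zero flux at each time. We use the following consequence of the linear theory and the quadratic estimates in [3] and [2, Sections 3 and 4]. Controls in $\mathcal U$ reduce to source terms by a smooth divergence free lifting.

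**(P2)** *The linearization $A$ of (1.1)–(1.2) at zero has compact resolvent and generates an analytic semigroup on the energy space and on $\mathbb V$. Let $\mathcal U_0\subset\mathcal U$ be finite dimensional. For small $(z^0,v)\in\mathbb V\times\mathcal U_0$, there is a unique strong solution on $[0,1]$. In the norm $\sup_t\|\cdot\|_{\mathbb V}$, it differs from the solution of the linearized system by $O((\|z^0\|_{\mathbb V}+\|v\|)^2)$.*

Let $z^\circ=(0,-\cos x_1,0)$.

**Lemma 5.1.** *The operator $A$ has exactly one eigenvalue $\lambda$ with nonnegative real part. It is real and positive, and $\|e^{tA}\|_{\mathcal L(\mathbb V)}\le Ce^{\lambda t}$. Moreover $e^{tA}z^\circ=e^{\lambda t}z^++O(1)$, where the displacement of $z^+$ is a nonzero multiple of $\cos x_1$.*

*Proof.* Consider the quadratic form
$$
\mathcal H(u,\eta^0,\eta^1)=\|u\|_{L^2}^2+\|\eta^1\|_{L^2}^2+\alpha\|\Delta\eta^0\|_{L^2}^2-g\|\eta^0\|_{L^2}^2 .
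$$
Since $L_2<2\pi$ and $\varepsilon$ is small, $g<\alpha|k|^4$ for all nonzero frequencies $k\ne(\pm1,0)$. Thus $\mathcal H$ has negative index two.

Along a linear trajectory, $\mathcal H$ decreases at twice the dissipation rate. If the dissipation vanishes on an interval, then $u=0$ and $\partial_t\eta=0$ there. Hence $(\alpha\Delta^2-g)\eta=0$, and the trajectory is zero on that interval. It follows that $A$ has no imaginary eigenvalue. Letting $t\to-\infty$ and $t\to+\infty$, we see that $\mathcal H$ is negative definite on the unstable subspace and nonnegative on the stable one. The unstable subspace therefore has dimension at most two.

Since $\mathcal H(z^\circ)<0$, the unstable component $z^+$ of $z^\circ$ is nonzero. The operator $A$ commutes with horizontal translations and with the reflection in $x_1$. Hence $z^+$ is even, its translate by $\pi/2$ is odd, and these two vectors span the unstable subspace. By parity each is an eigenvector, and by translation they have the same real eigenvalue. The displacement of $z^+$ is a multiple of $\cos x_1$, and it is nonzero because $\mathcal H(z^+)<0$. ∎

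**Lemma 5.2.** *There is $\theta_0>0$ with the following property. If $v=0$, $j\in\mathbb N$ and $e^{\lambda j}\|z^0\|_{\mathbb V}\le\theta_0$, then the solution is strong on $[0,j+1]$, and*
$$
\|z(t)\|_{\mathbb V}\le Ce^{\lambda t}\|z^0\|_{\mathbb V}\quad(t\le j+1),\qquad
\|z(j)-e^{jA}z^0\|_{\mathbb V}\le C\big(e^{\lambda j}\|z^0\|_{\mathbb V}\big)^2 .
$$

*Proof.* By (P2), $z(i+1)=e^Az(i)+O(\|z(i)\|_{\mathbb V}^2)$. Let $C_0$ be the constant in the semigroup bound, and suppose that $\|z(i)\|_{\mathbb V}\le2C_0e^{\lambda i}\|z^0\|_{\mathbb V}$ for $i<j$. Then
$$
\|z(j)-e^{jA}z^0\|_{\mathbb V}\le C\sum_{i<j}e^{\lambda(j-i)}e^{2\lambda i}\|z^0\|_{\mathbb V}^2\le Ce^{2\lambda j}\|z^0\|_{\mathbb V}^2 .
$$
For small $\theta_0$ this closes the induction. The intermediate times are covered by (P2). ∎

### 5.1. Proof of Theorem 1.2(iii)

Fix a small $\theta>0$. For small $a_0$, let $j$ be the largest integer with $a_0e^{\lambda j}\le\theta$. Then $j=\lambda^{-1}\log(1/a_0)+O(1)$, and $T_*>j$ by Lemma 5.2. Since $a(t)=-\eta(t,0)>0$, Lemmas 5.1 and 5.2 give
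$$
a(j)\ge c\theta-Ca_0-C\theta^2\ge c\theta/2,
$$
if $\theta$ and then $a_0$ are small enough. We may also assume $j\ge T_1$. Then (4.2) and (4.8) give $T_*\le j+C$.

When $a_0$ is bounded away from zero, so is $a(T_1)$. In that case (4.2) and (4.8) bound $T_*$ directly. ∎

### 5.2. Proof of Theorem 1.1

**Proof of (i).** Suppose that the free solution starting from $z^0$ reaches contact at a time at most $t_0$. By uniqueness, a strong solution whose control vanishes on $(0,t_0)$ coincides with it until contact, so it cannot be global. Hence $R(t_0)\le\|z^0\|_{\mathbb V}$.

For any $t_0>0$, this applies to the state of a solution from Theorem 1.2 at a time in $(T_*-t_0,T_*)$. Thus $R(t_0)<\infty$.

For large $t_0$, take $z^0=a_0z^\circ$ with $a_0=e^{-\lambda(t_0-C_\varepsilon)}$. Theorem 1.2(iii) gives $T_*\le t_0$, so $R(t_0)\le Ce^{-\lambda t_0}$. Since $R$ is nonincreasing and $R(1)<\infty$, this bound extends to all $t_0\ge1$.

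**Proof of (ii).** Write the solution of the linearized system at time one as $e^Az^0+\mathcal Bv$, for $v\in\mathcal U$. Let $\Pi$ be the spectral projection for the finitely many eigenvalues with real part at least $-\gamma-1$. We claim that $\Pi\mathcal B$ maps $\mathcal U$ onto the range of $\Pi$.

This is the Fattorini–Hautus argument of [2, Section 3]. If the claim failed, the annihilator of $\Pi\mathcal B\,\mathcal U$ in the range of $\Pi^*$ would be a nonzero subspace invariant under $A^*$. After complexification it would contain an eigenvector, with velocity $\phi$ and pressure $p$, such that $\beta_1\phi_{\rm tan}=0$ and $\mathbb T(\phi,p)n\cdot n$ is constant on $\mathcal O$. We adjust $p$ by this constant. Since $\beta_1>0$, the Navier conditions give $\phi=0$ and $\mathbb T(\phi,p)n=0$ on $\mathcal O$.

A solution of the Stokes eigenvalue equation with zero velocity and zero traction on an open part of the boundary vanishes identically [5]. The kinematic condition and the adjoint plate equation then show that the plate components vanish too. This contradiction proves the claim.

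We can therefore choose a linear map $\mathcal K=\mathcal K\Pi:\mathbb V\to\mathcal U$ of finite rank with $\Pi(e^A+\mathcal B\mathcal K)=0$. The operator $\mathcal S=e^A+\mathcal B\mathcal K$ maps $\mathbb V$ into $\ker\Pi$ and equals $e^A$ there. Hence $\|\mathcal S^j\|\le Ce^{-(\gamma+1)j}$. Define
$$
v=0\ \text{ on }(0,t_0),\qquad v(t_0+j+\cdot)=\mathcal Kz(t_0+j)\ \text{ on }(0,1),\quad j\ge0. \tag{5.1}
$$
By (P2), $z(t_0+j+1)=\mathcal Sz(t_0+j)+O(\|z(t_0+j)\|_{\mathbb V}^2)$. Stability by linearization gives $\theta_1>0$, independent of $t_0$, such that $\|z(t_0)\|_{\mathbb V}\le\theta_1$ implies global existence and
$$
\|z(t)\|_{\mathbb V}\le Ce^{-\gamma(t-t_0)}\|z(t_0)\|_{\mathbb V}\qquad(t\ge t_0).
$$
By Lemma 5.2, this condition holds when $\|z^0\|_{\mathbb V}\le ce^{-\lambda t_0}$, and then $\|z(t)\|_{\mathbb V}\le Ce^{\lambda t_0}\|z^0\|_{\mathbb V}$ on $[0,t_0]$. The estimate in (ii) follows.

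It remains to check that (5.1) respects the delay. We use a sampled nonlinear predictor, as in [9]. The state $z(t_0+j)$ is obtained by solving (1.1)–(1.2) on $[j,t_0+j]$ from the measurement $z(j)$. The control on this interval involves only the steps of (5.1) with index less than $j$. By induction, the control on $[t_0+j,t_0+j+1]$ is a function of $z(0),\dots,z(j)$. Since $j\le t-t_0$ for $t$ in this interval, the proof is complete. ∎
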